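\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}

\title{Matrix probing: \\ a short proof of concentration by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Demanet, L\'etourneau, Boumal, Calandra, Chiu and Snelson on randomized matrix probing: the $p$-by-$p$ matrix of the normal equations is close to its expectation, with high probability, once the probed operator has rank of order $p^2 \log p$. A self-contained proof is given, which rests on a one-line gradient bound and one Gaussian integration by parts. It needs no tail inequality for quadratic forms, no diagonalization, and no union bound. The result is also slightly stronger than the original. The deviation is controlled in the Frobenius norm, and the weak condition number enters to the second power instead of the fourth.
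\end{abstract}

\section{Introduction}

\subsection{Problem setup: fitting from one random vector}\label{sec:setup}

This paper concerns the least-squares step of matrix probing, as proposed in \cite{DLBCCS} for preconditioning the wave-equation Hessian. Let $H$ be a real symmetric $n$-by-$n$ matrix of rank $r$. Its pseudoinverse is to be approximated by a linear combination of given real $n$-by-$n$ matrices $B_1, \ldots, B_p$. One draws a standard Gaussian vector $y \in \reals^n$, and fits its projection onto the range of $H$ by a combination of the vectors $B_i H y$. With $A_i = B_i H$, the matrix of the normal equations is
\[
M_{ij} = (A_i y) \cdot (A_j y), \qquad \E M_{ij} = \tr (A_i^T A_j).
\]
Projecting $y$ before applying $H$, as is done in \cite{DLBCCS}, changes neither $Hy$ nor $M$. We assume throughout that $\E M \neq 0$.

\bigskip

We write $|\cdot|$ for the Euclidean norm of a vector, $\| \cdot \|$ and $\| \cdot \|_F$ for the spectral and Frobenius norms of a matrix, and $\log$ for the natural logarithm. The \emph{weak condition number} $\eta$ is the least constant in
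\begin{equation}\label{eq:eta}
\| A_i \| \leq \frac{\eta}{\sqrt{r}} \, \| A_i \|_F, \qquad i = 1, \ldots, p.
\end{equation}
Each $A_i$ has rank at most $r$, so $\eta \geq 1$. Theorem 1 of \cite{DLBCCS} states that, for $0 < \eps \leq 1$,
\begin{equation}\label{eq:original}
r \geq 160 \, \eta^4 \eps^{-2} p^2 \log p \quad \Longrightarrow \quad \Pr \big( \| M - \E M \| < \eps \| \E M \| \big) \geq 1 - 2p^{-8}.
\end{equation}
It also assumes that $H$ lies in the span of the $B_i$, which we will not need.

\bigskip

One misprint has to be corrected. In \cite{DLBCCS}, definition (\ref{eq:eta}) is printed with $HB_i$ in place of $B_i H$. The proof there identifies the squared Frobenius norm of this matrix with $\E M_{ii}$, so $B_i H$ is what is meant, and it is the order used in the follow-up paper \cite[Corollary 1.6]{ChiuDemanet}. The two definitions agree for symmetric $B_i$. In general the printed order makes (\ref{eq:original}) false; see Section \ref{sec:order}.

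\subsection{A deviation that bounds its own gradient}

The proof of (\ref{eq:original}) in \cite{DLBCCS} treats each entry of $M$ separately. It estimates two norms of $A_i^T A_j$, inserts them in a tail inequality for Gaussian quadratic forms, takes a union bound, and returns to the spectral norm through row and column sums. The probabilistic work lies in the tail inequality, which is quoted from \cite{Bechar}. To prove it one diagonalizes the form, computes a chi-square Laplace transform, estimates its logarithm, and optimizes a Chernoff bound.

\bigskip

These steps can be dropped by treating $M$ as a whole. The gradient of $M_{ij}$ in $y$ is $A_i^T (A_j y) + A_j^T (A_i y)$, and the squared lengths of $A_i y$ and $A_j y$ are themselves entries of $M$. Hence the gradient of $M$ is controlled by the very deviation $\| M - \E M \|_F$ that we want to estimate. Integration by parts goes the other way, and controls a moment of the deviation by the gradient. Together they give a quadratic inequality for one number. Apart from calculus, the only tools are the inequalities of Cauchy--Schwarz, H\"older and Markov.

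\subsection{Previous work}

Tail bounds for a single quadratic form go back to the 1971 paper of Hanson and Wright \cite{HansonWright}. In 2009, Bechar \cite{Bechar} gave the explicit Gaussian version used in \cite{DLBCCS}. A scalar bound followed by a union bound is still the usual route: in 2026, Song and Zhang \cite[Section 7.4]{SongZhang} treat a related Gram matrix in this way, with a net in place of the set of entries.

\bigskip

In 2011, Chiu and Demanet \cite{ChiuDemanet} showed that $r$ of order $p \log^2 r$ suffices for concentration in the spectral norm. Their proof rests on a moment inequality for matrix-valued second-order chaos, a much heavier tool. We do not recover their nearly linear dependence on $p$.

\bigskip

The general mechanism used here belongs to Stein's method, and is not new. In 2007, Chatterjee \cite{Chatterjee} derived moment and tail bounds from a discrete integration by parts, including the case where the variance term is bounded by an affine function of the variable itself. In 2009, Nourdin and Viens \cite{NourdinViens} proved tail bounds of this self-bounding kind for scalar Gaussian functionals. Mackey et al.\ \cite{Mackey} extended Chatterjee's method to matrices in 2014. Closest in technique is the work of Huang and Tropp \cite[Section 7]{HuangTropp}, who bound the moments of a random matrix by those of its squared derivative, through a Poincar\'e inequality, and apply this to Gaussian chaos. The contribution of the present paper is to observe that, for the probing matrix in the Frobenius norm, the mechanism closes in one step and gives (\ref{eq:original}) with its constants. The elementary estimate of $\| A_i \|$ that opens our proof is the same as in \cite{DLBCCS}.

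\section{Examples}

The two examples below explain the form of the statement. Neither is used in the proof.

\subsection{Order of the factors}\label{sec:order}

Take $n = r+1$, $p = 2$, $H = \mathrm{diag}(1, \ldots, 1, 0)$, and $B_{1,2} = H \pm \sqrt{r} \, e_n e_1^T$. Then $H = (B_1 + B_2)/2$ and $HB_i = H$, so the printed definition would give $\eta = 1$. However,
\[
M_{11} = M_{22} = |Hy|^2 + r y_1^2, \qquad M_{12} = |Hy|^2 - r y_1^2.
\]
Thus $\E M = 2rI$, while $2r y_1^2$ is an eigenvalue of $M$. For every $r$, it follows that $\| M - \E M \| \geq \| \E M \|$ with probability at least $\Pr(y_1^2 \geq 2) > 0.15 > 2p^{-8}$.

\subsection{Size of the fluctuations}\label{sec:size}

Take $n = r \geq p$ a power of two and $H = I$. Let the $B_i$ be diagonal, with distinct rows of a Hadamard matrix as their diagonals. Then $\eta = 1$, $\E M = rI$, and every entry of $M$ has variance $2r$. Hence
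\[
\E \| M - \E M \|_F^2 = \frac{2p^2}{r} \, \| \E M \|^2,
\]
so $r$ of order $p^2$ is the natural threshold for the Frobenius norm.

\section{Theory}

\subsection{Concentration and invertibility of $M$}

Let $M$, $r$ and $\eta$ be as in Section \ref{sec:setup}.

\begin{theorem}\label{thm:main}
Let $0 < \eps \leq 1$. If $r \geq 160 \, \eta^2 \eps^{-2} p^2 \log p$, then
\[
\Pr \big( \| M - \E M \|_F \geq \eps \| \E M \| \big) \leq p^{-8}.
\]
\end{theorem}

This implies (\ref{eq:original}), because $\eta \geq 1$ and $\| \cdot \| \leq \| \cdot \|_F$. Invertibility follows as in \cite{DLBCCS}. If $\E M$ is positive definite with condition number $\kappa$, then outside the exceptional event every unit vector $u$ obeys $u^T M u > (1/\kappa - \eps) \| \E M \|$, and one takes $\eps \leq 1/\kappa$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The case $p = 1$ is trivial, so let $p \geq 2$. Rescale the $B_i$ by a common factor so that $\| \E M \| = 1$, and put
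\[
Z = M - \E M, \qquad z = \| Z \|_F, \qquad s = \eta^2 / r.
\]
Then $\| A_i \|^2 \leq s \| A_i \|_F^2 = s \, \E M_{ii} \leq s$ and $|A_i y|^2 = M_{ii} \leq 1 + z$. The gradient in $y$ therefore obeys
\begin{equation}\label{eq:grad}
| \nabla Z_{ij} |^2 = | A_i^T A_j y + A_j^T A_i y |^2 \leq 4s(1+z).
\end{equation}

Write $Z_{ij} = y^T S y - \tr S$ with $S$ symmetric, so that $\nabla Z_{ij} = 2Sy$. For a polynomial $f$, apply the integration by parts formula $\E [y_a g] = \E [\partial_a g]$ to $g = (Sy)_a f$ and sum over $a$. The result is
\begin{equation}\label{eq:ibp}
2 \, \E [ Z_{ij} f ] = \E [ \nabla Z_{ij} \cdot \nabla f ].
\end{equation}
Let $q \geq 4$ be even, take the polynomial $f = z^{q-2} Z_{ij}$, and sum over $i,j$. With $v = \frac{1}{2} \nabla (z^2) = \sum_{i,j} Z_{ij} \nabla Z_{ij}$, we get
\begin{equation}\label{eq:moment}
2 \, \E z^q = \E \Big[ z^{q-2} \sum_{i,j} | \nabla Z_{ij} |^2 + (q-2) \, z^{q-4} |v|^2 \Big].
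\end{equation}
By Cauchy--Schwarz, $|v|^2 \leq z^2 \sum_{i,j} | \nabla Z_{ij} |^2$. So (\ref{eq:grad}) and (\ref{eq:moment}) give
\begin{equation}\label{eq:closed}
\E z^q \leq c \, \E [ z^{q-2} + z^{q-1} ],
\end{equation}
where $c = 2(q-1) p^2 s$. By H\"older's inequality, the finite number $m = (\E z^q)^{1/q}$ then satisfies $m^2 \leq c(1+m)$.

Choose $q = 2 \lceil 4 \log_2 p \rceil$. Then $q - 1 \leq 9 \log_2 p \leq 13 \log p$, so $c \leq \frac{26}{160} \eps^2 \leq \eps^2/6$, and
\[
\frac{m^2}{1+m} \leq \frac{\eps^2}{6} \leq \frac{(\eps/2)^2}{1 + \eps/2}.
\]
The function $t^2/(1+t)$ is increasing for $t \geq 0$, hence $m \leq \eps/2$. Markov's inequality now gives $\Pr(z \geq \eps) \leq (m/\eps)^q \leq 2^{-q} \leq p^{-8}$.
\end{proof}

The same proof, with the same constants, covers complex $A_i$, with $y$ real and $M_{ij} = (A_i y)^* A_j y$. The gradient becomes $A_i^* A_j y + \overline{A_j^* A_i y}$, so (\ref{eq:grad}) still holds. Identity (\ref{eq:ibp}) is bilinear, and we apply it to $f = z^{q-2} \overline{Z_{ij}}$. Since $Z$ is Hermitian, $v = \frac{1}{2} \nabla (z^2)$ equals $\sum_{i,j} \overline{Z_{ij}} \nabla Z_{ij}$. Thus (\ref{eq:moment}) and the rest of the argument are unchanged.

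\subsection{Removing the logarithm}

Although it is not needed for (\ref{eq:original}), a better estimate of $v$ reaches the threshold of Section \ref{sec:size}.

\begin{theorem}\label{thm:nolog}
Let $p \geq 2$ and $0 < \eps \leq 1$. If $r \geq 24 \, \eta^2 \eps^{-2} p^2$, then
\[
\Pr \big( \| M - \E M \|_F \geq \eps \| \E M \| \big) \leq 2^{-p-1}.
\]
\end{theorem}

\begin{proof}
Keep the notation and normalization above. By symmetry of $Z$, we have $v = 2 \sum_i A_i^T w_i$ with $w_i = \sum_j Z_{ij} A_j y$. Since $\| M \| \leq 1 + z$,
\[
|v|^2 \leq 4ps \sum_i |w_i|^2 = 4ps \tr (ZMZ) \leq 4ps \, (1+z) \, z^2.
\]
Inserting this and (\ref{eq:grad}) in (\ref{eq:moment}) gives (\ref{eq:closed}) with $c = 2p(p+q-2)s$. Let $q$ be the even number among $p+1$ and $p+2$. Then $q \geq 4$ and $c \leq 4p^2 s \leq \eps^2/6$. As before, $\Pr(z \geq \eps) \leq 2^{-q} \leq 2^{-p-1}$.
\end{proof}

\section{Conclusion}

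This paper derives the concentration theorem of \cite{DLBCCS} from the gradient bound (\ref{eq:grad}) and the identity (\ref{eq:ibp}), without quoting any concentration result. The rank and symmetry of $H$ play no role in the proof beyond (\ref{eq:eta}), so it applies to the Gram matrix of $A_1 y, \ldots, A_p y$ for any matrices with small ratios $\| A_i \| / \| A_i \|_F$. Working in the Frobenius norm is what keeps the argument short. It is also what confines it to $p$ of order $\sqrt{r}$, and for larger $p$ one should turn to the spectral estimates of \cite{ChiuDemanet}.

\end{document}
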